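\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELU}{\ensuremath{\mathcal{ELU}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\OS}{\mathcal{O}_S}
\newcommand{\OT}{\mathcal{O}_T}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\dep}{\mathsf{depth}}
\newcommand{\hgt}{\mathsf{height}}

\title{A Shortcut in Ontology Approximation:\\ From Non-Horn to Horn without a Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

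\begin{abstract}
We give a short proof of the main theorem of Haga, Lutz, Marti, and Wolter: their scheme for approximating a finite \ELU{} ontology in \EL{} is sound and complete, for bounded and for unbounded concept depth. The original proof rests on a purpose-built chase. Ours starts from an arbitrary model of the approximation and observes that the elements at which no disjunction is recorded already form a model of the source ontology. The argument also covers the scheme for \ALC-to-$\EL_\bot$ approximation. We take the depth condition of both schemes in the form used in the original proof, and show that its printed form is off by one.
\end{abstract}

\section{Introduction}

An ontology that uses disjunction cannot be given to a reasoner for a Horn description logic (DL) such as \EL. Deleting the offending axioms is easy, but usually loses consequences that \EL{} could have expressed. A \emph{complete approximation} keeps all of these, if necessary with the help of fresh symbols and infinitely many axioms. The existence of finite \EL{} approximations was studied in \citep{LSW12}, and explicit approximations of expressive Horn ontologies were constructed in \citep{BLW19}.

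\citet{HLMW20} treat non-Horn sources. Their main result, Theorem~2 of that paper, says that four axiom schemes give a complete \EL{} approximation of an ontology formulated in \ELU, the extension of \EL{} with disjunction. The approximation retains the shape of the source axioms and represents a disjunction $D$ by a fresh concept name $X_D$. The difficulty is that its axioms for reasoning about disjunctions apply only where some $X_D$ has already been derived. We call such elements \emph{marked}.

\begin{exmp}\label{ex:intro}
The ontology
\[
\{\, A \sqsubseteq \exists r.B,\quad B \sqsubseteq B_1 \sqcup B_2,\quad
\exists r.B_1 \sqsubseteq M,\quad \exists r.B_2 \sqsubseteq M \,\}
\]
entails $A \sqsubseteq M$. The approximation recovers this from $A \sqsubseteq \exists r.B$, $B \sqsubseteq X_{B_1 \sqcup B_2}$, and $\exists r.X_{B_1 \sqcup B_2} \sqsubseteq M$. It also contains $\exists r.X_{B_1 \sqcup B_2} \sqsubseteq X_{\exists r.B_1 \sqcup \exists r.B_2}$, so an instance of $A$ inherits a mark from its witness for $\exists r.B$.
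\end{exmp}

The completeness proof in \citep{HLMW20}, the only one we are aware of, introduces a chase with seven rules. It shows that the chase is sound and that the approximation can imitate each rule. It then turns the result of the chase into a model by selecting disjuncts, checking the rules again after each selection, and attaching two families of tree models. A further construction is needed to bound the depth of the axioms used.

In this paper, we prove the theorem without a chase. The main observation is that the inheritance in Example~\ref{ex:intro} always takes place: an unmarked element has only unmarked witnesses for the existential restrictions of the source ontology. Thus, in \emph{every} model of the approximation, the unmarked elements form a model of the source ontology. At the marked elements, the approximation itself provides the reasoning that we need. A single layered model then replaces both the selection of disjuncts and the construction that bounds the depth. As in the original, completeness is obtained for left-hand sides of arbitrary depth. With small changes, we also obtain the two theorems of \citep{HLMW20} on \ALC-to-$\EL_\bot$ approximation.

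One point concerns the statement itself. The depth condition printed in the schemes of \citep{HLMW20} differs by one from the condition used in the examples and proofs of that paper. We use the latter. Proposition~\ref{prop:depth} shows that the theorem is false with the former.

Several ingredients come from earlier work. Our marked elements and strongest disjunctions are semantic versions of the disjunctive individuals of \citep{HLMW20} and the disjunctions associated with them. That paper also pads disjunctions, chooses a disjunct at a successor by contradiction, and truncates concepts while decorating their leaves. Lemma~\ref{lem:gen} and the idea of its proof are taken from there; a related lemma for \EL{} appears in \citep{LW10}. Predicates that stand for sets of types occur in the Datalog rewritings of \citep{LW17}, which resemble the canonical programs of \citep{FV98}. The bottom layer of our model is defined like the largest filtration of modal logic \citep{BRV01}. None of these results is assumed. Full proofs are in the appendix.

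\section{Preliminaries}

\emph{\EL{} concepts} are built from $\top$ and concept names using $C \sqcap D$ and $\exists r.C$, where $r$ is a role name. \ELU{} adds $C \sqcup D$, the subscript $\bot$ adds the concept $\bot$, and \ALC{} further adds $\neg C$ and $\forall r.C$. An \emph{ontology} is a set of \emph{concept inclusions (CIs)} $C \sqsubseteq D$. The semantics is standard \citep{BHLS17}. We write $\dep(C)$ for the quantifier nesting depth of $C$ and $\sub(\mathcal O)$ for the set of subconcepts occurring in $\mathcal O$. Order and repetitions in conjunctions and disjunctions are ignored, and $\top$ is the empty conjunction.

Throughout, $\OS$ is a finite source ontology and $\Sigma$ is the set of concept and role names in it. We abbreviate $\OS \models C \sqsubseteq D$ by $C \preceq D$.

\begin{defn}
Let $\mathcal L \in \{\EL,\EL_\bot\}$ and $\ell \in \mathbb N \cup \{\omega\}$. A possibly infinite $\mathcal L$ ontology $\OT$, which may use symbols outside $\Sigma$, is an \emph{$\ell$-bounded $\mathcal L$ approximation} of $\OS$ if $\OT$ and $\OS$ entail the same CIs between $\mathcal L$ concepts over $\Sigma$ of depth at most $\ell$.
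\end{defn}

\section{\ELU-to-\EL{} Approximation}\label{sec:elu}

Let $\OS$ be an \ELU{} ontology. As in \citep{HLMW20}, the scheme is applied after all left-hand sides have been made \EL{} concepts. To achieve this, repeatedly replace a disjunction $C \sqcup D$ on a left-hand side by a fresh name $A$ and add $C \sqsubseteq A$ and $D \sqsubseteq A$. This does not change the consequences over the original signature, so we assume that it has been done.

\paragraph{The Approximation.}
An \emph{atom} is a concept name or an existential restriction in $\sub(\OS)$. An \emph{\EL{} atom} is an atom that is an \EL{} concept. Let $\Dis$ be the finite set of non-empty disjunctions of non-empty conjunctions of atoms, and let $\Dis^-$ consist of those with at least two disjuncts.

Given $E \in \sub(\OS)$, multiply out each top-level conjunct of $E$ into disjunctive normal form over atoms, and discard the results that have $\top$ as a disjunct. The others belong to $\Dis$, and we call them the \emph{factors} of $E$. Their conjunction is equivalent to $E$, and their depth is at most $\dep(E)$.

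The translation $\cdot^\uparrow$ into \EL{} maps each $D \in \Dis^-$ to a fresh concept name $X_D$. It fixes $\top$ and concept names and commutes with $\sqcap$ and $\exists r$. For $E \in \sub(\OS)$, the concept $E^\uparrow$ is the conjunction of the translations of the factors of $E$.\footnote{This is the concept $\mathsf{DNF}(E)^\uparrow$ of \citep{HLMW20} whenever the latter is defined. Our formulation also covers disjunctions below an existential restriction that are not in normal form, and disjunctions such as $A \sqcup \top$.}

A \emph{decorated concept} $F$ is obtained from an \EL{} concept over $\Sigma$, viewed as a tree, by conjoining members of $\Dis$ to some of its leaves, one per leaf. If the tree has a single node, that node is a leaf. We write $\hgt(F)$ for the depth of the concept before decoration. An \EL{} concept $G$ is \emph{generatable} if $E \preceq G$ for some atom $\exists s.E$ that occurs in the right-hand side of a CI in $\OS$. The ontology $\OT^\ell$ consists of the CIs in Figure~\ref{fig:scheme}, and $\OT^-$ is its finite part given by Lines~1--3.

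\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\[
\begin{array}{lrcl@{\qquad}l}
1. & C &\sqsubseteq& E^\uparrow & \text{if } C \sqsubseteq E \in \OS\\[1mm]
2. & X_D \sqcap D_1^\uparrow &\sqsubseteq& D_2^\uparrow & \text{if } D \sqcap D_1 \preceq D_2\\[1mm]
3. & \exists r.X_D &\sqsubseteq& D_1^\uparrow & \text{if } \exists r.D \preceq D_1\\[1mm]
4. & F^\uparrow &\sqsubseteq& \exists r.G & \text{if } F \preceq \exists r.G
\end{array}
\]
Here $D \in \Dis^-$, $D_1,D_2 \in \Dis$, and $r \in \Sigma$. In Line~4, $F$ is a decorated concept, $G$ is a generatable \EL{} concept over $\Sigma$, and $\hgt(F) \le \dep(\exists r.G) \le \ell$.
\end{minipage}}
\caption{The approximation $\OT^\ell$ of Haga, Lutz, Marti, and Wolter.}
\label{fig:scheme}
\end{figure}

\paragraph{Soundness and Completeness.}
The following is Theorem~2 of \citep{HLMW20}.

\begin{theorem}\label{thm:main}
Let $\OS$ be a finite \ELU{} ontology whose left-hand sides are \EL{} concepts, and let $\ell \in \mathbb N \cup \{\omega\}$. Then $\OT^\ell$ is an $\ell$-bounded \EL{} approximation of $\OS$.
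\end{theorem}

Soundness amounts to reading $X_D$ as $D$. We prove completeness in the stronger form stated as Lemma~2 of \citep{HLMW20}, where only the right-hand side is bounded.

\begin{lemma}\label{lem:comp}
For $\OS$ and $\ell$ as in Theorem~\ref{thm:main}, let $C,H$ be \EL{} concepts over $\Sigma$ with $\dep(H) \le \ell$. If $C \preceq H$, then $\OT^\ell \models C \sqsubseteq H$.
\end{lemma}

The proof considers an instance $d$ of $C$ in a model of $\OT^\ell$. We describe the model up to distance $k = \dep(H)$ from $d$ by a decorated concept $F_k(d)$. Using only Lines~1--3, we show that $F_k(d) \preceq H$. For $H = \exists r.G$, either Line~4 now applies, or $G$ is not generatable and we can pass to a successor of $d$.

\paragraph{The Depth Condition.}
Figure~2 of \citep{HLMW20} prints the condition in Line~4 as $\dep(F) \le \dep(G) < \ell$. The completeness proof given there, however, truncates a concept at the depth of $\exists r.G$ and decorates it afterwards. The accompanying examples likewise treat $\exists \mathsf{job}.\mathsf{Job} \sqsubseteq \exists \mathsf{job}.\mathsf{MainJob}$ as an instance of Line~4. Our Figure~\ref{fig:scheme} follows this usage. One can neither lower the bound by one nor count the decorations towards it.

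\begin{prop}\label{prop:depth}
The ontology
\[
\OS = \{\, A \sqsubseteq B \sqcup N,\quad \exists r.N \sqcap \exists s.\exists s.\top \sqsubseteq \exists r.(B \sqcap L) \,\}
\]
entails $\exists r.A \sqcap \exists s.\exists s.\top \sqsubseteq \exists r.B$. This CI does not follow from $\OT^-$ together with those instances $F^\uparrow \sqsubseteq \exists t.G$ of Line~4 that satisfy $\hgt(F) \le \dep(G)$ or $\dep(F^\uparrow) \le \dep(\exists t.G)$.
\end{prop}

\section{\ALC-to-$\EL_\bot$ Approximation}\label{sec:alc}

Call an $\ELU_\bot$ ontology \emph{normalized} if its left-hand sides are \EL{} concepts and each right-hand side is an \ELU{} concept or $\bot$. A finite \ALC{} ontology can be put into this form without changing the consequences over its signature. Following \citep{HLMW20}, express $\forall$ by $\neg$ and $\exists$, and replace each $\neg C$, innermost first, by a fresh name $A$ with $\top \sqsubseteq C \sqcup A$ and $C \sqcap A \sqsubseteq \bot$. Then replace $\bot$ by a fresh name $A_\bot$, add $A_\bot \sqsubseteq \bot$, and treat left-hand sides as before.

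For a normalized $\OS$, the scheme changes in two ways. First, $\Dis$ also contains the empty disjunction $\bot$, which is its own translation and its own only factor. Second, Line~4 no longer requires $G$ to be generatable. It requires instead that $F$ has no top-level conjunct $\exists r.F'$ with $F' \preceq G$. For this scheme, we obtain Theorems~6 and~7 of \citep{HLMW20}.

\begin{theorem}\label{thm:bot}
Let $\OS$ be a finite normalized $\ELU_\bot$ ontology and $\ell \in \mathbb N \cup \{\omega\}$. Then the modified $\OT^\ell$ is an $\ell$-bounded $\EL_\bot$ approximation of $\OS$.
\end{theorem}

\begin{theorem}\label{thm:minus}
Let $\OS$ be a finite normalized $\ELU_\bot$ ontology, and let $C,H$ be $\EL_\bot$ concepts over $\Sigma$ with $H \in \sub(\OS)$. Then $C \preceq H$ iff $\OT^- \models C \sqsubseteq H$.
\end{theorem}

\section{Conclusion}

We have shown that the completeness of the approximations of \citep{HLMW20} can be read off their models. Marked elements are closed under the relevant consequences of the source ontology, and unmarked elements form a model of it. The argument uses that concepts only look forward along roles. It would be interesting to know whether a similar division helps in designing approximations for source DLs with inverse roles.

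\begin{thebibliography}{99}

\bibitem[Baader et~al.(2017)]{BHLS17}
Franz Baader, Ian Horrocks, Carsten Lutz, and Ulrike Sattler.
\emph{An Introduction to Description Logic}. Cambridge University Press, 2017.

\bibitem[Blackburn et~al.(2001)]{BRV01}
Patrick Blackburn, Maarten de Rijke, and Yde Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem[B\"otcher et~al.(2019)]{BLW19}
Anneke B\"otcher, Carsten Lutz, and Frank Wolter.
Ontology approximation in Horn description logics.
In \emph{Proc.\ of IJCAI}, pages 1574--1580, 2019.

\bibitem[Feder and Vardi(1998)]{FV98}
Tom\'as Feder and Moshe Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory.
\emph{SIAM J.\ Comput.}, 28(1):57--104, 1998.

\bibitem[Haga et~al.(2020)]{HLMW20}
Anneke Haga, Carsten Lutz, Johannes Marti, and Frank Wolter.
A journey into ontology approximation: From non-Horn to Horn.
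In \emph{Proc.\ of IJCAI}, pages 1827--1833, 2020.
We refer to the version with appendix, arXiv:2001.07754.

\bibitem[Lutz and Wolter(2010)]{LW10}
Carsten Lutz and Frank Wolter.
Deciding inseparability and conservative extensions in the description logic \EL.
\emph{J.\ Symb.\ Comput.}, 45(2):194--228, 2010.

\bibitem[Lutz and Wolter(2017)]{LW17}
Carsten Lutz and Frank Wolter.
The data complexity of description logic ontologies.
\emph{Log.\ Methods Comput.\ Sci.}, 13(4), 2017. arXiv:1611.02453.

\bibitem[Lutz et~al.(2012)]{LSW12}
Carsten Lutz, Inan\c{c} Seylan, and Frank Wolter.
An automata-theoretic approach to uniform interpolation and approximation in the description logic \EL.
In \emph{Proc.\ of KR}, 2012.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For soundness, expand any model of $\OS$ by giving each $X_D$ the extension of $D$. Then $\cdot^\uparrow$ preserves extensions, so all CIs in Figure~\ref{fig:scheme} hold. Hence every consequence of $\OT^\ell$ over $\Sigma$ is a consequence of $\OS$. It remains to prove Lemma~\ref{lem:comp}.

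\subsection{Marked and Unmarked Elements}\label{app:marked}

Fix a model $\Imc$ of $\OT^-$. An element $d$ \emph{knows} $C$ if $d \in (C^\uparrow)^\Imc$. For an \EL{} concept $C$, this just means $d \in C^\Imc$. An element is \emph{marked} if it knows some member of $\Dis^-$. Marked elements can only exist if there are at least two atoms.

If $d$ knows $D_1,D_2 \in \Dis$, then it knows the member of $\Dis$ obtained by multiplying out $D_1 \sqcap D_2$. This follows from Line~2 if one of them is in $\Dis^-$, and is trivial if both are conjunctions of atoms. As $\Dis$ is finite, $d$ therefore knows some $D_d \in \Dis$ that logically implies all members of $\Dis$ that $d$ knows. If $d$ knows none, put $D_d = \top$.

\begin{lemma}\label{lem:marked}
Let $e$ be marked and $D \in \Dis$.
\begin{enumerate}
\item If $D_e \preceq D$, then $e$ knows $D$.
\item If $(d,e) \in r^\Imc$, $\exists r.D_e \preceq D$, and some disjunct of $D$ is an atom $\exists r.E$, then $d$ knows $D$.
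\end{enumerate}
\end{lemma}

\begin{proof}
Point~1 follows from Line~2, since $e$ knows $D_e$ and a member of $\Dis^-$.

For Point~2, we pad $D_e$ so that Line~3 applies. Let $P$ be the conjunction of all atoms and $P'$ the conjunction of all atoms other than $\exists r.E$. They are distinct and non-empty. Both imply $E$, which is built with $\sqcap$ and $\sqcup$ from $\top$ and atoms other than $\exists r.E$. Thus $D' = D_e \sqcup P \sqcup P'$ belongs to $\Dis^-$ and $\exists r.D' \preceq D$. By Point~1, $e \in X_{D'}^\Imc$. By Line~3, $d$ knows $D$.
\end{proof}

Let $\Umc$ be the restriction of $\Imc$ to the unmarked elements. Note that $C^\Umc \subseteq C^\Imc$ for all \EL{} concepts $C$.

\begin{lemma}\label{lem:unmarked}
If there are unmarked elements, then $\Umc$ is a model of $\OS$, and $d \in D_d^\Umc$ for all unmarked $d$.
\end{lemma}

\begin{proof}
We show by induction on depth that an unmarked $d$ satisfies in $\Umc$ every member of $\Dis$ that it knows. Such a member is a conjunction of atoms, so it suffices to consider atoms. Concept names are clear. Suppose that $d$ knows the atom $\exists r.E$. Then some $r$-successor $e$ of $d$ knows all factors of $E$, and so $\exists r.D_e \preceq \exists r.E$. If $e$ were marked, then by Point~2 of Lemma~\ref{lem:marked}, $d$ would know the disjunction of all atoms and would be marked as well. Hence $e$ is unmarked. The induction hypothesis for the factors of $E$ gives $e \in E^\Umc$, and so $d \in (\exists r.E)^\Umc$.

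In particular, $d \in D_d^\Umc$. Now let $C \sqsubseteq E \in \OS$ and $d \in C^\Umc \subseteq C^\Imc$. By Line~1, $d$ knows all factors of $E$, and so $d \in E^\Umc$.
\end{proof}

Using Point~1 of Lemma~\ref{lem:marked} for marked $d$ and Lemma~\ref{lem:unmarked} for unmarked $d$, we obtain:
\begin{equation}\label{eq:atoms}
\text{if $H$ is an \EL{} atom and $D_d \preceq H$, then $d \in H^\Imc$.}
\end{equation}

\subsection{Main Proof}

For each $\ELU_\bot$ CI over $\Sigma$ that $\OS$ does not entail, choose a model of $\OS$ that violates it. The disjoint union $\Jmc$ of these models is a model of $\OS$, and for all $\ELU_\bot$ concepts $C,C'$ over $\Sigma$,
\begin{equation}\label{eq:generic}
C \preceq C' \quad\text{iff}\quad C^\Jmc \subseteq C'^\Jmc .
\end{equation}
Every \ELU{} concept is satisfiable w.r.t.\ $\OS$, namely in the one-element interpretation in which all concept and role names are non-empty. So every \ELU{} concept over $\Sigma$ is non-empty in $\Jmc$.

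For $d \in \Delta^\Imc$, put $F_0(d) = D_d$, and let $F_{k+1}(d)$ be the conjunction of
\[
\{\, A \in \Sigma \mid d \in A^\Imc \,\} \;\cup\; \{\, \exists r.F_k(e) \mid r \in \Sigma,\ (d,e) \in r^\Imc \,\}.
\]
By induction on $k$, there are only finitely many concepts $F_k(d)$ for each $k$, so these conjunctions are finite. Moreover, $F_k(d)$ is a decorated concept of height at most $k$, and $d$ knows it.

\begin{lemma}\label{lem:cut}
Let $C,H$ be \EL{} concepts over $\Sigma$ with $C \preceq H$, let $d \in C^\Imc$, and let $k \in \mathbb N$. If $\dep(H) \le k$ or $H \in \sub(\OS)$, then $F_k(d) \preceq H$.
\end{lemma}

\begin{proof}
Call a pair $(x,y)$ of elements of $\Jmc$ \emph{$r$-safe} if $y \in E^\Jmc$ implies $x \in (\exists r.E)^\Jmc$ for all \EL{} atoms $\exists r.E$. All pairs in $r^\Jmc$ are $r$-safe. Define an interpretation $\Kmc$ with domain $\Delta^\Jmc \times \mathbb N$ by $A^\Kmc = A^\Jmc \times \mathbb N$ and
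\[
r^\Kmc = \{\, ((x,i+1),(y,i)) \mid (x,y) \in r^\Jmc,\ i \in \mathbb N \,\} \;\cup\;
\{\, ((x,0),(y,0)) \mid (x,y) \text{ is $r$-safe} \,\}.
\]
Then for all $x$ and $i$:
\begin{itemize}
\item[(a)] $x \in E^\Jmc$ implies $(x,i) \in E^\Kmc$, for all \ELU{} concepts $E$;
\item[(b)] $(x,i) \in E^\Kmc$ implies $x \in E^\Jmc$, for all \EL{} concepts $E$ with $E \in \sub(\OS)$ or $\dep(E) \le i$.
\end{itemize}
Both are inductions on $E$ in which only existential restrictions need a reason. For (a), every edge of $\Jmc$ that leaves $x$ has a copy that leaves $(x,i)$. For (b) with $E \in \sub(\OS)$, every $r$-edge of $\Kmc$ comes from an $r$-safe pair. For (b) with $\dep(E) \le i$, every edge that leaves a layer $i>0$ comes from an edge of $\Jmc$ and enters layer $i-1$. Applying (b) to left-hand sides and (a) to right-hand sides shows that $\Kmc$ is a model of $\OS$.

\medskip\noindent
{\bf Claim.} Let $c \in \Delta^\Imc$, $x \in F_i(c)^\Jmc$, and $j = \max(i-1,0)$. If $c \in A^\Imc$ with $A \in \Sigma$, then $(x,i) \in A^\Kmc$. If $(c,e) \in r^\Imc$ with $r \in \Sigma$, then $(x,i)$ has an $r$-successor $(y,j)$ in $\Kmc$ with $y \in F_j(e)^\Jmc$.

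\medskip\noindent
The first part holds because $F_i(c)$ implies $A$. For $i>0$, the second part is immediate from the definition of $F_i(c)$. So let $i=0$, that is, $x \in D_c^\Jmc$. Let $\exists r.E_1,\dots,\exists r.E_n$ be the \EL{} atoms with role $r$ that are false at $x$ in $\Jmc$. We need a $y \in D_e^\Jmc$ outside $E_1^\Jmc \cup \dots \cup E_n^\Jmc$, since $(x,y)$ is then $r$-safe. Suppose that there is none. Then $n \ge 1$ because $D_e^\Jmc \ne \emptyset$, and $D_e \preceq E_1 \sqcup \dots \sqcup E_n$ by \eqref{eq:generic}.
\begin{itemize}
\item If $e$ is marked, then $c$ knows $\exists r.E_1 \sqcup \dots \sqcup \exists r.E_n$ by Point~2 of Lemma~\ref{lem:marked}.
\item If $e$ is unmarked, then $e \in E_p^\Umc \subseteq E_p^\Imc$ for some $p$ by Lemma~\ref{lem:unmarked}, and so $c$ knows $\exists r.E_p$.
\end{itemize}
In both cases $D_c \preceq \exists r.E_1 \sqcup \dots \sqcup \exists r.E_n$. This contradicts $x \in D_c^\Jmc$ and proves the claim.

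\medskip
By the claim and induction on concepts, $x \in F_i(c)^\Jmc$ implies that $(x,i)$ satisfies in $\Kmc$ every \EL{} concept over $\Sigma$ that $c$ satisfies in $\Imc$. Hence for every $x \in F_k(d)^\Jmc$ we have $(x,k) \in C^\Kmc \subseteq H^\Kmc$, and so $x \in H^\Jmc$ by (b). Now \eqref{eq:generic} gives $F_k(d) \preceq H$.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $C$ and $\exists r.G$ be \EL{} concepts over $\Sigma$ such that $C \preceq \exists r.G$ and $G$ is not generatable. Then $C$ has a top-level conjunct $\exists r.C'$ with $C' \preceq G$.
\end{lemma}

\begin{proof}
Add to $\Jmc$ a new element $z$ that satisfies all concept names. Give it $r$-edges to all old elements outside $G^\Jmc$ and, for each $s \ne r$, $s$-edges to all old elements. The old elements satisfy the same concepts as before, and $z$ does not satisfy $\exists r.G$.

Let $E$ be an \ELU{} concept over $\Sigma$. By \eqref{eq:generic} and $E^\Jmc \neq \emptyset$, the element $z$ satisfies $\exists s.E$ unless $s=r$ and $E \preceq G$. Since $G$ is not generatable, $z$ thus satisfies all atoms that occur in right-hand sides of $\OS$, and hence all right-hand sides. So we have a model of $\OS$, and some top-level conjunct of $C$ must fail at $z$. That conjunct has the required form.
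\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $\Imc$ be a model of $\OT^\ell$. We show by induction on $H$, for all $C$ and $d$, that $C \preceq H$ and $d \in C^\Imc$ imply $d \in H^\Imc$. The cases of $\top$ and conjunction are immediate. If $H$ is a concept name, then $D_d \preceq H$ by Lemma~\ref{lem:cut} with $k=0$, and \eqref{eq:atoms} applies.

Let $H = \exists r.G$ and $k = \dep(H) \le \ell$. If $G$ is generatable, then by Lemma~\ref{lem:cut}, $F_k(d)^\uparrow \sqsubseteq H$ is an instance of Line~4. As $d$ knows $F_k(d)$, we get $d \in H^\Imc$. Otherwise, Lemma~\ref{lem:gen} gives a top-level conjunct $\exists r.C'$ of $C$ with $C' \preceq G$. Then $d$ has an $r$-successor in $C'^\Imc$, and this successor is in $G^\Imc$ by the induction hypothesis.
\end{proof}

\section{Proof of Theorems~\ref{thm:bot} and~\ref{thm:minus}}

Soundness is shown as before. For completeness, let $\Imc$ be a model of $\OT^-$. Appendix~\ref{app:marked} applies without change, since no element knows $\bot$ and no atom contains $\bot$. Every $D_e$ is satisfiable w.r.t.\ $\OS$: use Point~1 of Lemma~\ref{lem:marked} with $D = \bot$ if $e$ is marked, and Lemma~\ref{lem:unmarked} otherwise. So $\Jmc$ can be defined as before, \eqref{eq:generic} holds, and $D_e^\Jmc \ne \emptyset$. The proof of Lemma~\ref{lem:cut} needs no other concept to be satisfiable, so it remains valid. We do not use Lemma~\ref{lem:gen}.

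Let $C,H$ be $\EL_\bot$ concepts over $\Sigma$ with $C \preceq H$, and let $d \in C^\Imc$. Then $C$ does not contain $\bot$. For any $x \in D_d^\Jmc$, the proof of Lemma~\ref{lem:cut} gives $(x,0) \in C^\Kmc \subseteq H^\Kmc$, so $H$ does not contain $\bot$ either. If $H \in \sub(\OS)$, then $D_d \preceq H$ by Lemma~\ref{lem:cut}, and \eqref{eq:atoms} applied to the top-level conjuncts of $H$ gives $d \in H^\Imc$. This proves Theorem~\ref{thm:minus}.

For Theorem~\ref{thm:bot}, we first note that for all $d$ and all \EL{} concepts $H$ over $\Sigma$,
\begin{equation}\label{eq:lower}
\text{if $F_m(d) \preceq H$ and $\dep(H) \le k \le m$, then $F_k(d) \preceq H$.}
\end{equation}
Indeed, $x \in F_k(d)^\Jmc$ and $k \le m$ imply $(x,k) \in F_m(d)^\Kmc$. This follows by induction on $m$, using (a) for $m=0$ and the claim in the proof of Lemma~\ref{lem:cut} for the step. Then $(x,k) \in H^\Kmc$, and (b) and \eqref{eq:generic} yield \eqref{eq:lower}.

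Now let $\Imc$ be a model of $\OT^\ell$. By Lemma~\ref{lem:cut}, it suffices to show that $F_m(d) \preceq H$ implies $d \in H^\Imc$ whenever $k = \dep(H) \le \min(m,\ell)$. We use induction on $H$, for all $d$ and $m$. The cases of $\top$ and conjunction are immediate. In the other cases, we use that $F_k(d) \preceq H$ by \eqref{eq:lower}. If $H$ is a concept name, then \eqref{eq:atoms} applies. Let $H = \exists r.G$. If $F_{k-1}(e) \preceq G$ for some $r$-successor $e$ of $d$, then $e \in G^\Imc$ by the induction hypothesis. Otherwise $F_k(d)$ has no top-level conjunct $\exists r.F'$ with $F' \preceq G$, and so $F_k(d)^\uparrow \sqsubseteq H$ is an instance of the modified Line~4. Either way, $d \in H^\Imc$. \qed

\section{Proof of Proposition~\ref{prop:depth}}

The entailment follows by distinguishing whether the $r$-successor in $A$ satisfies $B$ or $N$. Define $\Imc$ on $\{a,b,c,c'\}$ by $r^\Imc = \{(a,b)\}$, $s^\Imc = \{(a,c),(c,c')\}$, $A^\Imc = \{b\}$, and $X_D^\Imc = \{b\}$ whenever $A \preceq D$. All other names are empty. The CI in question fails at $a$, so it remains to check that $\Imc$ satisfies the listed axioms.

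Line~1 is clear. Line~2 holds because only $b$ is marked, and $b$ knows exactly those $D \in \Dis$ with $A \preceq D$. A violation of Line~3 would require $\exists r.A \preceq D_1$ for some $D_1 \in \Dis$. But restricting $\Imc$ to $\{a,b\}$ and adding $b$ to $B$ gives a model of $\OS$ in which $a$ satisfies $\exists r.A$ and no atom.

Consider one of the listed instances $F^\uparrow \sqsubseteq \exists t.G$ of Line~4, and let $z$ know $F$. Since $G$ is generatable, it is a conjunction of names from $\{B,L\}$. So $\hgt(F) = 0$ or $\dep(F^\uparrow) \le 1$. In the first case, delete the $r$-edge, which witnesses no atom. In the second case, delete all edges that do not leave $z$. In both cases, $z$ still knows $F$. Now add $b$ to $N$. The result is a model of $\OS$ in which each $X_D$ is contained in $D$. Hence $z$ satisfies $F$ in it, and thus $\exists t.G$. Since $G$ does not mention $N$, also $z \in (\exists t.G)^\Imc$. \qed

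\end{document}
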